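\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Product Bounds for the Coverage Error of Conformal Inference With Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernozhukov, W\"uthrich and Zhu (2018) bound the coverage error of conformal inference with block permutations by adding an ergodicity error to the square root of an estimation error. We show that the two errors multiply when the learner ignores the order of the blocks and the data are driven by a regular, possibly hidden, Markov chain. Suppose that there are $n$ blocks and that the score is within $\delta$ of an oracle with probability $1-\gamma$. For bounded transition densities the coverage error is at most of order $n^{-1}+n^{-1/2}\{\delta+\gamma\sqrt{\log(e/\gamma)}\}$, and this order is attained for every such chain that is observed and not i.i.d. Gaussian ARMA processes obey the same bound with a power of $\gamma$. The results follow from an expansion of the coverage probability with remainder $O(1/n)$, uniform over learners, which also gives the exact asymptotic worst case.
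\end{abstract}

\section{Introduction}

Let $Z_t=(X_t,Y_t)$ be a time series of features and responses. The responses are recorded up to time $T_0$ and the features up to time $T=T_0+T_1$. We seek a set that contains the $T_1$ missing responses with probability $1-\alpha$. \citet{cwz18}, henceforth CWZ, build such a set by fitting a learner to the augmented data and permuting blocks of observations. Their main result for dependent data, Theorem 2, says that the conformal $p$-value satisfies
\begin{equation}\label{eq:cwz}
|P(\hat p\le\alpha)-\alpha|\le 6\delta_{1n}+\gamma_{1n}+4\delta+2D(\delta+2\sqrt\delta)+\gamma .
\end{equation}
Here $n$ is the number of permutations. The terms $\delta_{1n},\gamma_{1n}$ measure the error in the empirical distribution of an oracle score, which is typically of order $n^{-1/2}$ or larger. The fitted score is within $\delta$ of the oracle with probability $1-\gamma$, and $D$ bounds the density of the oracle.

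The purpose of this paper is to find the true size of the coverage error. In \eqref{eq:cwz} dependence and estimation are paid for separately, although estimation costs nothing for i.i.d.\ data. We prove that only their product matters. For learners that treat the blocks symmetrically, and data driven by a regular Markov chain with a bounded transition density,
\begin{equation}\label{eq:intro}
|P(\hat p\le\alpha)-\alpha|\le C\left\{\frac1n+\frac{D\delta+\gamma\sqrt{\log(e/\gamma)}}{\sqrt n}\right\},
\end{equation}
and each of the three terms is needed. A version for unbounded densities covers Gaussian ARMA processes. At the parametric rate $\delta\asymp n^{-1/2}$, with $\gamma=O(1/n)$, the guarantee improves from $n^{-1/4}$ to $n^{-1}$. Our assumptions on the data and on the form of the learner are more specific than those behind \eqref{eq:cwz}. We show by example that the product form fails if either is dropped.

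The method is to join the end of the chain to its beginning. This produces a measure under which the procedure is exactly valid. We then compute how much the unordered training sample reveals about the joint. Up to $O(1/n)$, the answer is one explicit sample mean, and a learner loses coverage only by being correlated with it.

Our work belongs to the literature on conformal inference \citep{vovk05} without exchangeability \citep{barber23}. \citet{xu23} obtain an additive bound for an ensemble method, with $\delta^{2/3}$ in place of $\sqrt\delta$. \citet{cwz21} and \citet{jiang26} replace consistency by algorithmic stability, the latter for a modified jackknife. \citet{nettasinghe23} obtain exact validity on finite state spaces with a different permutation scheme. Split conformal inference, which withholds the calibration data from the learner, is analyzed by \citet{oliveira24}, \citet{zheng24} and \citet{zhai26}. For that method \citet{barber26} prove a coverage loss of order $(\log n)/n$ under geometric $\beta$-mixing. By contrast, we let a general learner use the whole sample, and \eqref{eq:intro} identifies the price of doing so.

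Several ingredients of the proofs have precedents. \citet{jiang26} compare a time series with a cyclically exchangeable one. Exchanges of segments of a Markov path appear in \citet{diaconis80}, and we combine them with the antisymmetric functions of \citet{stein86}. The symmetric events of an infinite Markov chain are described by \citet{grigorenko79} and \citet{bezhaeva97}. The resolvent in our expansion also appears in work of \citet{harchaoui24} on random matchings.

Section \ref{sec:setup} describes the procedure, the assumptions and two examples. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. The proofs are in the appendix.

\section{Conformal Inference for Markov-Driven Data}\label{sec:setup}

\subsection{Conformal Inference by Block Permutations}

Let $T=nb$ with $b\ge T_1$ and $n\ge2$, and cut the data into consecutive blocks $B_1,\dots,B_n$ of length $b$. We use the non-overlapping scheme of CWZ, which consists of the $n$ cyclic shifts of the blocks. For $b=1$ it coincides with their overlapping scheme. Given a measurable conformity score $S$, put
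\[
S_t=S(B_{t+1},\dots,B_n,B_1,\dots,B_t),\qquad
\hat p=\frac1n\sum_{t=1}^n\one\{(S_t,V_t)\ge(S_n,V_n)\}.
\]
The labels $V_t$ are i.i.d.\ uniform and independent of the data, and pairs are compared lexicographically. The prediction set $\mathcal C_{1-\alpha}$ collects the candidate responses that give $\hat p>\alpha$. Its miscoverage probability is $P(\hat p\le\alpha)$, with $\hat p$ evaluated at the true responses.

The $p$-value of CWZ does not break ties. It is at least $\hat p$, with equality when there are no ties. Our bounds on undercoverage therefore always apply to it, and our two-sided bounds apply in the absence of ties.

We impose the usual symmetry requirement of conformal inference.
\begin{itemize}
\item[(S)] The score $S$ is invariant under permutations of its first $n-1$ arguments.
\end{itemize}
The score may use the time order within blocks. It may also use the labels, which we regard as attached to the blocks. Thus any learner satisfies (S) once the training blocks are shuffled by sorting their labels.

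\subsection{The Dependence Structure}

Throughout, $B_t$ is a measurable function of the state $\xi_t$ of a stationary Markov chain on a standard Borel space. The chain need not be observed. Let $\mu$ be its marginal law, and suppose that it has a transition density $k(x,y)$ with respect to $\mu$. Write $\|\cdot\|_s$ for the norm of $L^s(\mu)$, $L^s(\mu\otimes\mu)$ or $L^s(P)$, and $L^s_0$ for the mean-zero functions in $L^s(\mu)$. Define
\[
Kv(x)=\int k(x,y)v(y)\,\mu(dy),\qquad K^*v(y)=\int k(x,y)v(x)\,\mu(dx),\qquad W=K^*K.
\]
\begin{itemize}
\item[(M)] The chain is regular in the following sense:
\begin{itemize}
\item[(1)] the norm $\lambda$ of $K$ on $L^2_0$, which is the maximal correlation of $\xi_0$ and $\xi_1$, is less than one;
\item[(2)] $\|k\|_r<\infty$ for some $r\in(2,\infty)$;
\item[(3)] $\kappa_s=\int\{\|k(x,\cdot)\|_s+\|k(\cdot,x)\|_s\}\,\mu(dx)<\infty$ for every $s<\infty$.
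\end{itemize}
\end{itemize}
We append $V_t$ to $\xi_t$, which does not change $k$. Unless stated otherwise, $C$ denotes a constant that depends only on $\lambda$, $r$, $\|k\|_r$ and $(\kappa_s)$. In particular it does not depend on the score, on $\alpha$, or on $n$. Section \ref{sec:prim} gives sufficient conditions for (M).

\subsection{Examples}

\subsubsection{Penalized Regression}\label{sec:reg}

Let $Y_t=X_t'\beta+\varepsilon_t$, with i.i.d.\ features in $\mathbb R^p$ that are independent of the errors. Let the errors be a centered Gaussian ARMA process with spectral density bounded away from zero. Fit $\beta$ to the augmented data by a permutation-invariant method such as the LASSO, and let $S$ be a norm of the last $T_1$ fitted residuals. Then (S) holds. By Lemma \ref{lem:prim} below, (M) holds with constants that do not depend on $p$, $\beta$ or the law of the features.

\subsubsection{Autoregressions and Neural Networks}

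Let $Y_t$ be a function of a chain satisfying (M), and let the blocks contain responses only. To fit a linear or neural autoregression of order $L$, take $b\ge L+T_1$ and train on the lag vectors that lie inside a single block. This discards a fraction $L/b$ of the training pairs. With shuffled blocks, any score computed from the fit and the last block satisfies (S).

\section{Theory: Second-Order Results on Conformal Inference}\label{sec:theory}

We first expand the coverage probability for an arbitrary symmetric score. We then deduce the product bound and show that it cannot be improved.

\subsection{A Uniform Expansion}

Let $\mathcal R$ be the set of states $z$ such that $\hat p\le\alpha$ on the sample $(\xi_1,\dots,\xi_{n-1},z)$. Define
\[
H(z,\cdot)=(I-K)(I-W)^{-1}\{k(z,\cdot)-1\},\qquad R(z)=\frac1{n-1}\sum_{t=1}^{n-1}H(z,\xi_t).
\]

\begin{theorem}[Uniform Expansion of the Coverage Probability]\label{thm:exp}
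Under (M) and (S), for every $\alpha\in(0,1)$,
\[
\left|P(\hat p\le\alpha)-\alpha+E\int_{\mathcal R}R(z)\,\mu(dz)\right|\le\frac Cn .
\]
\end{theorem}

The function $R$ does not depend on the learner, and it is of order $n^{-1/2}$. Since $ER(z)=0$ for each $z$, a nonrandom set $\mathcal R$ would contribute nothing. Only the random part of $\mathcal R$ matters, and it enters multiplied by $n^{-1/2}$.

\subsection{Approximate Validity}

Let $S_*$ be an oracle score that is a function of a single state. In Section \ref{sec:reg}, it is the norm of the last $T_1$ true errors. Let $F$ be the distribution function of $S_*(\xi_n)$.
\begin{itemize}
\item[(A)] For some $\delta\ge0$ and $\gamma\in[0,1]$:
\begin{itemize}
\item[(1)] $P(|S_n-S_*(\xi_n)|>\delta)\le\gamma$;
\item[(2)] $F$ has a density bounded by $D$.
\end{itemize}
\end{itemize}
This is Condition (A) of CWZ without its requirement on the mean squared error over the permutations. For unbounded $k$ we also need to measure the dependence at states whose oracle score is near the critical value. Put
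\[
d(z)=|F(S_*(z))-(1-\alpha)|,\qquad
\Lambda=\sup_{t>0}\frac1t\int_{\{d(z)\le t\}}\|k(z,\cdot)\|_2\,\mu(dz).
\]
Taking $t=1$ shows that $\Lambda\ge1$. By the Hardy--Littlewood maximal theorem, $\Lambda$ is finite for almost every $\alpha$. It is finite for every $\alpha$ if $k$ is bounded, and also in the example of Section \ref{sec:reg}; see Lemma \ref{lem:prim}.

The following theorem is our main result.

\begin{theorem}[Product Bound for the Coverage Error]\label{thm:main}
Under (M), (S) and (A), for every $\alpha\in(0,1)$,
\[
\left|P\big((Y_{T_0+1},\dots,Y_T)\in\mathcal C_{1-\alpha}\big)-(1-\alpha)\right|
=|P(\hat p\le\alpha)-\alpha|
\le C\left\{\frac\Lambda n+\frac{\Lambda D\delta+\gamma^{1-1/r}}{\sqrt n}\right\}.
\]
If $k$ is bounded, then \eqref{eq:intro} holds with $C$ depending only on $\lambda$ and $\|k\|_\infty$.
\end{theorem}

For a fixed oracle with $\Lambda<\infty$, consistency at any rate thus gives a coverage error of $o(n^{-1/2})$. Suppose that in Section \ref{sec:reg} Condition (A) holds with $\gamma=O(1/n)$ and the usual rate $\delta\asymp\{s_0\log(pn)/n\}^{1/2}$ for $s_0$-sparse regression. Then \eqref{eq:cwz} is at least of order $\{s_0\log(pn)/n\}^{1/4}$, whereas Theorem \ref{thm:main} gives $\{s_0\log(pn)\}^{1/2}/n$.

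\subsection{Sharpness}

Write the singular value decomposition of $k$ as
\[
k(x,y)=1+\sum_i\lambda_ie_i(x)\eta_i(y),
\]
with orthonormal systems $(e_i)$ and $(\eta_i)$ in $L^2_0$. For independent standard normal variables $\theta_i$, define the random function
\[
G=\sum_i\frac{\lambda_i}{\sqrt{1-\lambda_i^2}}\,\theta_ie_i .
\]
For $h\in L^1(\mu)$, let $\Psi_\alpha(h)=\sup\{\int\psi h\,d\mu:\ 0\le\psi\le1,\ \int\psi\,d\mu=\alpha\}$.

\begin{theorem}[Matching Lower Bound and Exact Worst Case]\label{thm:sharp}
Suppose that the chain satisfies (M), is not i.i.d., and is observed, so that scores may be arbitrary functions of the labeled states. Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item There are $c,C>0$, depending on the chain and on $\alpha$, with the following property. For all $n$ and all $\delta,\gamma\in[0,1]$, there are scores $S,S_*$ satisfying (S) and (A) with $D=1$ for which
\[
P(\hat p\le\alpha)-\alpha\ge c\,\frac{\delta+\gamma\sqrt{\log(e/\gamma)}}{\sqrt n}-\frac Cn .
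\]
These scores have no ties, and $P(\max_t|S_t-S_*(\xi_t)|>\delta)\le\gamma$.
\item With the supremum taken over all scores satisfying (S),
\[
\lim_{n\to\infty}\sqrt n\,\sup_S\{P(\hat p\le\alpha)-\alpha\}=E\Psi_\alpha(G).
\]
The limit is positive and at most $\{\alpha(1-\alpha)\sum_i\lambda_i^2/(1-\lambda_i^2)\}^{1/2}$.
\end{enumerate}
\end{theorem}

The scores in part 1 satisfy the full Condition (A) of CWZ. Also, $\hat p$ takes values in $\{1/n,\dots,1\}$, so $\sup_\alpha|P(\hat p\le\alpha)-\alpha|\ge1/n$ for every score. Hence, for each chain in Theorem \ref{thm:sharp} with bounded $k$, the worst coverage error over levels and scores with $D=1$ has exactly the order in \eqref{eq:intro}, uniformly in $\delta,\gamma\in[0,1]$.

Neither (M) nor (S) can be dropped from Theorem \ref{thm:main}. Take $0<\delta<\min(\alpha,1-\alpha)$. First let $B_t=(\varepsilon_{t-1},\varepsilon_t)$ with i.i.d.\ uniform $\varepsilon_t$, which is a 1-dependent sequence, and let
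\[
S_t=\varepsilon_t+\delta\,\one\{\varepsilon_t\text{ is not the first coordinate of any block}\}.
\]
This score satisfies (S), and (A) with $\gamma=0$. Only $S_n$ receives the extra $\delta$, so $P(\hat p\le\alpha)\to\alpha+\delta$.

Second, take a chain as in Theorem \ref{thm:sharp} and the order-dependent score $S_n=V_n+\delta\one\{k(\xi_n,\xi_1)<1\}$. The extra $\delta$ has limiting probability $\iint_{\{k<1\}}d\mu\,d\mu$ at $t=n$, and probability $\iint_{\{k<1\}}k\,d\mu\,d\mu$ at $t<n$. By the ergodic theorem, $P(\hat p\le\alpha)\to\alpha+\delta\|k-1\|_1/2$.

\subsection{Sufficient Conditions for Regularity}\label{sec:prim}

\begin{lem}[Chains Satisfying (M)]\label{lem:prim}
\leavevmode
\begin{enumerate}
\item If $k$ is bounded, then $\Lambda\le2\|k\|_\infty^{1/2}$. If in addition $k>0$ almost everywhere, then (M) holds.
\item A stationary Gaussian vector autoregression of order one with nonsingular innovation covariance satisfies (M), for any $r\in(2,1+1/\lambda)$. Every Gaussian ARMA process with spectral density bounded away from zero is a coordinate of such a chain.
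\item Condition (M) is preserved, with the same constants, by grouping states into blocks and by appending independent i.i.d.\ variables. It holds for a pair of independent chains if it holds for each.
\item Let the chain be obtained from part 2 by grouping and appending, and let $S_*$ be a norm of a nonzero linear function of the centered Gaussian coordinates. Then $\Lambda<\infty$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{lem}

Parts 1 and 3 cover, for instance, regime-switching models with a positive transition matrix and arbitrary emission laws.

\section{Conclusion}\label{sec:conc}

For symmetric learners and regular Markov-driven data, the estimation error enters the coverage error of block conformal inference only after multiplication by $n^{-1/2}$. The resulting bound is of the exact order for bounded transition densities. For unbounded densities, the upper and lower bounds differ in their dependence on $\gamma$. We have not treated the overlapping scheme with $T_1>1$, whose $p$-value is not a symmetric function of the training blocks.

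\newpage
\appendix

\section{Auxiliary Lemmas}

Condition (M) is assumed in Appendices A--D, and $N=n-1$. Constants may also depend on the exponents in use. We may assume that $n$ exceeds any such constant, since the inequalities in the theorems are trivial for bounded $n$. The time-reversed chain has density $k(y,x)$ and satisfies (M) with the same constants. The first lemma collects standard estimates.

\begin{lem}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] For $2\le s<\infty$, the operators $I-K$, $I-W$ and $I-W^2$ have inverses on $L^s_0$ of norm at most $C$.
\item[(b)] For $2\le s<\infty$, every $m\ge1$ and every function $\phi$,
\[
\Big\|\frac1m\sum_{t=1}^m\phi(\xi_t,\xi_{t+1})-E\phi(\xi_0,\xi_1)\Big\|_s\le Cm^{-1/2}\|\phi(\xi_0,\xi_1)\|_s .
\]
\item[(c)] Let $1\le q_1<q<\infty$. Let $X$ depend only on the states in at most three time intervals, whose mutual distances exceed a sufficiently large constant. Let $P^\circ$ be the law under which these stretches are independent and keep their marginal laws. Then $\|X\|_{L^{q_1}(P)}\le C\|X\|_{L^q(P^\circ)}$.
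\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
(a) The map $v\mapsto K^jv-\int v\,d\mu$ has norm at most $\lambda^j$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem its norm on $L^s$ is at most $2\lambda^{2j/s}$. The same holds for $W^j$, so the Neumann series converge.

(b) We use the decomposition of \citet{gordin78}. Center $\phi$ and let $v$ solve $(I-K)v=E[\phi(\xi_0,\xi_1)\mid\xi_0=\cdot\,]$. The variables $\phi(\xi_t,\xi_{t+1})+v(\xi_{t+1})-v(\xi_t)$ are martingale differences. Apply Burkholder's inequality and (a).

(c) By H\"older's inequality, $K$ maps $L^{r/(r-1)}$ to $L^r$ with norm at most $\|k\|_r$. It is a contraction on $L^1$ and on $L^\infty$. By interpolation it maps $L^{1/x}$ to $L^{1/\ell(x)}$, where $\ell$ is piecewise linear through $(0,0)$, $(1-1/r,1/r)$ and $(1,1)$. Since $\ell(x)<x$ on $(0,1)$, the iterates of any $x<1$ tend to zero. So for $s\ge2$ and $s'=s/(s-1)$, some power $K^j$ is bounded from $L^{s'}$ to $L^s$. The $(j+2)$-step density then satisfies
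\[
k_{j+2}(x,y)\le C\|k(x,\cdot)\|_{s'}\|k(\cdot,y)\|_{s'}\le C\|k(x,\cdot)\|_2^{2/s}\|k(\cdot,y)\|_2^{2/s},
\]
where we used $\|k(x,\cdot)\|_1=\|k(\cdot,y)\|_1=1$. Hence $\|k_{j+2}\|_s\le C$, and the same bound holds for all larger numbers of steps. Finally, $dP/dP^\circ$ is a product of at most two such densities, each evaluated at a pair with law $\mu\otimes\mu$ under $P^\circ$. H\"older's inequality with $s$ large gives the claim. \hfill$\square$

\medskip
We next replace a function of $\xi_1$ by a much smaller variable that has the same integral against symmetric functions. Let $m=\lfloor N/10\rfloor$, $J=\{3m,\dots,4m-1\}$ and $I_j=\{m,\dots,j-m\}$. For $g\in L^2_0$, put $u=(I-W^2)^{-1}g$ and
\begin{align*}
\Gamma_{ij}g&=k(\xi_j,\xi_1)\,k(\xi_i,\xi_{j+1})\,\{u(\xi_1)-u(\xi_{i+1})\},\\
\Xi g&=g(\xi_1)-\frac1m\sum_{j\in J}\frac1{|I_j|}\sum_{i\in I_j}\Gamma_{ij}g .
\end{align*}
The variable $\Xi g$ is linear in $g$ and depends only on $\xi_1,\dots,\xi_{4m}$. If $g=g_x$ carries a parameter $x$, all operations are performed for fixed $x$.

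\begin{lem}\label{lem:swap}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f$ be a symmetric function of $\xi_1,\dots,\xi_N$, and allow $g$ to depend on $\xi_{4m},\dots,\xi_N$ as parameters. If $fg(\xi_1)$ and all $f\,\Gamma_{ij}g$ are integrable, then $E[fg(\xi_1)]=E[f\,\Xi g]$.
\item[(b)] Let $2\le a_0<a<\infty$, and let $[\,\cdot\,]$ denote the $L^{a_0}(\mu)$ norm in the parameter $x$. There is $q\in(1,2]$ such that, for large $N$ and every $g\in L^a(\mu\otimes\mu)$ with $g_x=g(x,\cdot)\in L^a_0$,
\[
\big\|[\Xi g]\big\|_q\le CN^{-1/2}\|g\|_a,\qquad \big\|[\Gamma_{ij}g]\big\|_q\le C\|g\|_a .
\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
(a) Multiply the joint density of the chain by $k(x_j,x_1)k(x_i,x_{j+1})$. The result consists of factors internal to the segments $(x_1,\dots,x_i)$, $(x_{i+1},\dots,x_j)$ and $(x_{j+1},\dots,x_N)$, together with
\[
k(x_i,x_{i+1})\,k(x_j,x_1)\,k(x_i,x_{j+1})\,k(x_j,x_{j+1}).
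\]
This expression treats the first two segments symmetrically. Exchanging them preserves $\mu^{\otimes N}$, $f$ and the parameters, replaces $i$ by $j-i$, and changes the sign of $u(x_1)-u(x_{i+1})$. Hence $E[f\,\Gamma_{ij}g]=-E[f\,\Gamma_{j-i,j}g]$. Since $I_j$ is invariant under $i\mapsto j-i$, the terms cancel.

(b) Normalize $\|g\|_a=1$. By Lemma \ref{lem:basic}(a) and Jensen's inequality, $\|u\|_a$, $\|Wu\|_a$ and $\|[u]\|_a$ are at most $C$. For an interval $I$ with at least $m$ elements, define the centered average
\[
\Delta_I(v,y)=\frac1{|I|}\sum_{t\in I}k(\xi_t,y)v(\xi_{t+1})-Wv(y).
\]
Averaging first over $i$ and then over $j$, and using $W1=1$ and $g=u-W^2u$, gives
\begin{equation}\label{eq:Xi}
\Xi g=A_0+\frac1m\sum_{j\in J}k(\xi_j,\xi_1)A_j,
\end{equation}
where
\[
A_0=\Delta_J(Wu,\xi_1)-u(\xi_1)\Delta_J(1,\xi_1),\qquad
A_j=\Delta_{I_j}(u,\xi_{j+1})-u(\xi_1)\Delta_{I_j}(1,\xi_{j+1}).
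\]
Let $1/s=1/a_0-1/a$ and $\varphi_s(y)=\|k(\cdot,y)\|_s$. Lemma \ref{lem:basic}(b) with exponents $a_0$ and $2$, Fubini's theorem and H\"older's inequality give, for fixed $y$,
\begin{equation}\label{eq:Delta}
\big\|[\Delta_I(v,y)]\big\|_2\le Cm^{-1/2}\varphi_s(y)\|v\|_a,\qquad
\|\Delta_I(1,y)\|_2\le Cm^{-1/2}\varphi_2(y).
\end{equation}

Put $\Phi(y,y')=\varphi_s(y')+[u](y)\,\varphi_2(y')$. Since $\varphi_1=1$, interpolation gives $\varphi_s\le\varphi_{2s}^{(2s-2)/(2s-1)}$, and $\varphi_{2s}$ is integrable by (M). Also $\|\varphi_2\|_2=\|k\|_2$ and $1/a+1/2<1$. So there is $q_0>1$ such that $\|\Phi(y,y')\|_{q_0}\le C$ under every joint law of $(y,y')$ with marginals $\mu$.

For $A_0$, let $P^\circ$ decouple the time intervals $\{1\}$ and $[3m,4m]$. For $A_j$, let it decouple $\{1\}$, $[m,j-m+1]$ and $\{j,j+1\}$. For $q\le2$, \eqref{eq:Delta} yields
\begin{align*}
E^\circ[A_0]^q&\le Cm^{-q/2}E^\circ\Phi(\xi_1,\xi_1)^q,\\
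E^\circ\big(k(\xi_j,\xi_1)^q[A_j]^q\big)&\le Cm^{-q/2}E^\circ\big(k(\xi_j,\xi_1)^q\,\Phi(\xi_1,\xi_{j+1})^q\big).
\end{align*}
Under the probability measure $k(\xi_j,\xi_1)P^\circ$, both $\xi_1$ and $\xi_{j+1}$ have law $\mu$, and $k(\xi_j,\xi_1)$ has mean $\|k\|_2^2$. By H\"older's inequality, both expectations on the right are at most $C$ if $q-1+q/q_0\le1$. This holds for $q>1$ close to one. Lemma \ref{lem:basic}(c) and \eqref{eq:Xi} give the first bound, after decreasing $q$.

For the second bound, decouple $\{1\}$, $\{i,i+1\}$ and $\{j,j+1\}$. Under $k(\xi_j,\xi_1)k(\xi_i,\xi_{j+1})P^\circ$, the states $\xi_1,\xi_j,\xi_{j+1},\xi_i,\xi_{i+1}$ form a Markov chain with marginals $\mu$, and each of the two weights has mean $\|k\|_2^2$. H\"older's inequality gives $E^\circ[\Gamma_{ij}g]^q\le C$ if $2(q-1)+q/a\le1$. Apply Lemma \ref{lem:basic}(c) again. \hfill$\square$

\begin{lem}\label{lem:ends}
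Let $2<a<\infty$. There is $s<\infty$ such that the following holds for large $N$. Let $f$ be a symmetric function of $\xi_1,\dots,\xi_N$, and let $g\in L^a(\mu\otimes\mu)$ satisfy $\int g(x,y)\,\mu(dy)=0$ for almost every $x$.
\begin{enumerate}
\item[(a)] We have $|E[fg(\xi_N,\xi_1)]|\le CN^{-1/2}\|f\|_s\|g\|_a$.
\item[(b)] If also $\int g(x,y)\,\mu(dx)=0$ for almost every $y$, then $|E[fg(\xi_N,\xi_1)]|\le CN^{-1}\|f\|_\infty\|g\|_a$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.}
Fix $a_0\in(2,a)$ and put $h(x)=\Xi g_x$. This random function depends only on the first $4m$ states. Let $P^\circ$ decouple the first $4m$ states from the last $4m$. By Lemma \ref{lem:swap}(b), for $q>1$ close to one,
\[
\|h(\xi_N)\|_{L^q(P^\circ)}\le\big\|\,\|h\|_{L^{a_0}(\mu)}\big\|_q\le CN^{-1/2}\|g\|_a .
\]
Lemma \ref{lem:basic}(c) transfers this bound to $L^{q_1}(P)$ for $q_1\in(1,q)$. In the same way, each $\Gamma_{ij}g_{\xi_N}$ belongs to $L^{q_1}(P)$, and so does $g(\xi_N,\xi_1)$. Let $s$ be conjugate to $q_1$. Lemma \ref{lem:swap}(a) gives $E[fg(\xi_N,\xi_1)]=E[fh(\xi_N)]$, and (a) follows from H\"older's inequality.

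In case (b), linearity gives $\int h\,d\mu=0$ almost surely. Let $\Xi'$ be the analogue of $\Xi$ for the reversed chain, built from the last $4m$ states. Under $P^\circ$, condition on the first $4m$ states and apply Lemma \ref{lem:swap}(b) to $h$, with no parameter and with $a_0$ in place of $a$. After decreasing $q$ if necessary,
\[
\|\Xi'h\|_{L^q(P^\circ)}\le CN^{-1/2}\big\|\,\|h\|_{L^{a_0}(\mu)}\big\|_q\le CN^{-1}\|g\|_a .
\]
By Lemma \ref{lem:basic}(c), $E|\Xi'h|\le CN^{-1}\|g\|_a$. The summands of $\Xi'h$ are integrable by the same argument. Lemma \ref{lem:swap}(a) for the reversed chain gives $E[fh(\xi_N)]=E[f\,\Xi'h]$, which proves (b). \hfill$\square$

\section{Proof of Theorem \ref{thm:exp}}

We first treat one end of the training sample, then both ends, and finally the $p$-value.

\textbf{Step 1:} Let $g\in L^s_0$, where $s$ is a large fixed exponent. Put $v=(I-W)^{-1}g$ and $\mathcal Lg=N^{-1}\sum_{t=1}^N(v-Kv)(\xi_t)$. We show that every symmetric function $f$ of $\xi_1,\dots,\xi_N$ with $|f|\le1$ satisfies
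\begin{equation}\label{eq:oneend}
|E[f\{g(\xi_1)-\mathcal Lg\}]|\le C\|g\|_s/N .
\end{equation}
Take $s$ so large that $1/a:=1/r+1/s<1/2$ and that Lemma \ref{lem:ends}(a) holds for kernels in $L^r$. The kernel
\[
\tilde g(x,y)=k(x,y)\{v(y)-Kv(x)\}-g(y)
\]
satisfies $\|\tilde g\|_a\le C\|g\|_s$. Its integral in $y$ is zero, and its integral in $x$ is $v-Wv-g=0$.

The measure $k(\xi_N,\xi_1)P$ on $(\xi_1,\dots,\xi_N)$ is invariant under cyclic shifts. It integrates $v(\xi_1)$ and $Kv(\xi_N)$, by Lemma \ref{lem:basic}(c). Averaging over the shifts gives
\[
E[fk(\xi_N,\xi_1)\{v(\xi_1)-Kv(\xi_N)\}]=E[fk(\xi_N,\xi_1)\,\mathcal Lg].
\]
Therefore
\[
E[f\{g(\xi_1)-\mathcal Lg\}]=E[(f\,\mathcal Lg)\{k(\xi_N,\xi_1)-1\}]-E[f\tilde g(\xi_N,\xi_1)].
\]
The function $f\,\mathcal Lg$ is symmetric, and $\|f\,\mathcal Lg\|_s\le CN^{-1/2}\|g\|_s$ by Lemma \ref{lem:basic}(b). Apply Lemma \ref{lem:ends}(a) to the first term and Lemma \ref{lem:ends}(b) to the second. This proves \eqref{eq:oneend}.

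\textbf{Step 2:} We compare three measures on $(\xi_1,\dots,\xi_n)$. The first is $P$. Under the second, $Q$, the states $\xi_1,\dots,\xi_N$ keep their law and $\xi_n$ is an independent draw from $\mu$. The third is $\tilde P=k(\xi_n,\xi_1)P$, which is invariant under cyclic shifts and has mass at most $\|k\|_2^2$. Write $\tilde E$ for the integral with respect to $\tilde P$. With $z=\xi_n$, $g_z=k(z,\cdot)-1$ and $g_z^*=k(\cdot,z)-1$,
\[
\frac{dP}{dQ}=1+g_z^*(\xi_N),\qquad \frac{d\tilde P}{dQ}=\{1+g_z^*(\xi_N)\}\{1+g_z(\xi_1)\}.
\]
Note that $R(z)=\mathcal Lg_z$. Let $R^*(z)$ be the corresponding average for $g_z^*$ and the reversed chain. Abbreviate $R=R(\xi_n)$ and $R^*=R^*(\xi_n)$.

Let $\mathcal F$ be the $\sigma$-algebra of events invariant under permutations of $\xi_1,\dots,\xi_N$, and let $f$ be $\mathcal F$-measurable with $|f|\le1$. For fixed $z$, apply \eqref{eq:oneend} to $g_z(\xi_1)$, its time reversal to $g_z^*(\xi_N)$, and Lemma \ref{lem:ends}(b) to their product. The total error is at most
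\[
CN^{-1}\big(\|g_z\|_s+\|g_z^*\|_s+\|g_z\|_r\|g_z^*\|_r\big).
\]
Its integral in $z$ is at most $CN^{-1}(\kappa_s+\|k\|_r^2)$. Hence, uniformly in $f$,
\begin{equation}\label{eq:dens}
Ef=E_Q[f(1+R^*)]+O(1/n),\qquad \tilde Ef=E_Q[f(1+R^*+R)]+O(1/n).
\end{equation}
By Lemma \ref{lem:basic}(a) and (b),
\begin{equation}\label{eq:Rmom}
\|R(z)\|_2\le Cn^{-1/2}\|k(z,\cdot)\|_2,\qquad \|R\|_{L^r(Q)}+\|R^*\|_{L^r(Q)}\le Cn^{-1/2}.
\end{equation}

\textbf{Step 3:} Let $\chi_t$ indicate that $(S_t,V_t)$ is among the $\lfloor\alpha n\rfloor$ largest pairs. Then $\chi:=\chi_n=\one\{\hat p\le\alpha\}$, and $\chi$ is $\mathcal F$-measurable by (S). Since $E_QR=E_QR^*=0$, \eqref{eq:dens} gives $\tilde E1=1+O(1/n)$. By cyclic invariance,
\[
\tilde E\chi=\frac1n\sum_{t=1}^n\tilde E\chi_t=\frac{\lfloor\alpha n\rfloor}{n}\,\tilde E1=\alpha+O(1/n).
\]
Subtracting the two identities in \eqref{eq:dens} with $f=\chi$, we obtain
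\begin{equation}\label{eq:exp}
P(\hat p\le\alpha)=\alpha-E_Q[\chi R]+O(1/n).
\end{equation}
This is the assertion, because $E_Q[\chi R]=E\int_{\mathcal R}R(z)\,\mu(dz)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}

Let $U_t=F(S_*(\xi_t))$, which is uniform, and $\chi^*=\one\{U_n>1-\alpha\}$. Since $ER(z)=0$, we have $E_Q[\chi^*R]=0$. Define $S_t^\circ=S_t$ if $|S_t-S_*(\xi_t)|\le\delta$, and $S_t^\circ=S_*(\xi_t)$ otherwise. This is a symmetric score of the states. Let $\chi_t^\circ$ and $\chi^\circ$ be its rejection indicators. By \eqref{eq:exp},
\begin{equation}\label{eq:split}
|P(\hat p\le\alpha)-\alpha|\le E_Q|(\chi-\chi^\circ)R|+E_Q|(\chi^\circ-\chi^*)R|+C/n .
\end{equation}

\textbf{Step 1:} We bound the first term. For $A\in\mathcal F$, \eqref{eq:dens}, \eqref{eq:Rmom} and the Cauchy--Schwarz inequality give
\[
|P(A)-Q(A)|+|\tilde P(A)-Q(A)|\le C\sqrt{Q(A)/n}+C/n\le Q(A)/2+C'/n .
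\]
Thus each of $P(A)$, $Q(A)$ and $\tilde P(A)$ is at most three times any other, plus $C/n$.

Changing one score changes the set of the $\lfloor\alpha n\rfloor$ largest pairs by at most one exchange. Hence $\sum_t|\chi_t-\chi_t^\circ|\le2\sum_t\one\{S_t\ne S_t^\circ\}$. By cyclic invariance,
\[
\tilde P(\chi\ne\chi^\circ)\le2\tilde P(S_n\ne S_n^\circ).
\]
Both events belong to $\mathcal F$, and $P(S_n\ne S_n^\circ)\le\gamma$. It follows that
\begin{equation}\label{eq:disagree}
Q(\chi\ne\chi^\circ)\le C(\gamma+1/n).
\end{equation}
By H\"older's inequality and \eqref{eq:Rmom}, the first term in \eqref{eq:split} is at most $C(n^{-1/2}\gamma^{1-1/r}+1/n)$.

\textbf{Step 2:} We bound the second term. Work under $Q$ and condition on $\xi_n=z$. Recall that $F$ is $D$-Lipschitz and that $|S_t^\circ-S_*(\xi_t)|\le\delta$ for all $t$. If $\chi^*=1$ and $\chi^\circ=0$, then
\[
\frac1N\sum_{t=1}^N\one\{U_t\ge U_n-2D\delta\}\ge\alpha-\frac1N,
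\]
while this average has mean at most $\alpha-d(z)+2D\delta$. If $\chi^*=0$ and $\chi^\circ=1$, then
\[
\frac1N\sum_{t=1}^N\one\{U_t>U_n+2D\delta\}\le\alpha,
\]
while this average has mean at least $\alpha+d(z)-2D\delta$.

Put $t_0=4D\delta+2N^{-1/2}$. If $d(z)\ge t_0$, then in either case the average deviates from its mean by at least $d(z)/2$. By Lemma \ref{lem:basic}(b) with $s=4$ and Markov's inequality,
\[
Q(\chi^\circ\ne\chi^*\mid\xi_n=z)\le C\min\{1,t_0^4/d(z)^4\}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:Rmom} and the definition of $\Lambda$ now give
\begin{align*}
E_Q|(\chi^\circ-\chi^*)R|
&\le\frac C{\sqrt n}\int\|k(z,\cdot)\|_2\min\Big\{1,\frac{t_0^2}{d(z)^2}\Big\}\,\mu(dz)\\
&=\frac C{\sqrt n}\int_0^1\int_{\{d(z)\le t_0/\sqrt x\}}\|k(z,\cdot)\|_2\,\mu(dz)\,dx
\le\frac{2C\Lambda t_0}{\sqrt n}.
\end{align*}
Together with \eqref{eq:split} and Step 1, this proves the first claim.

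\textbf{Step 3:} Suppose that $k$ is bounded. Take $r=4$, so that all constants depend only on $\lambda$ and $\|k\|_\infty$. Lemma \ref{lem:prim} bounds $\Lambda$. The function $v_z=(I-W)^{-1}g_z$ is bounded uniformly in $z$, because $v_z=g_z+Wv_z$ and $W$ maps $L^2$ to $L^\infty$. Since
\[
NR(z)=\sum_{t=1}^{N-1}\{v_z(\xi_{t+1})-Kv_z(\xi_t)\}+v_z(\xi_1)-Kv_z(\xi_N),
\]
Azuma's inequality gives $Q(\sqrt n|R|>x)\le Ce^{-x^2/C}$. With $\omega(x)=x\sqrt{\log(e/x)}$, every event $A$ therefore satisfies
\[
\sqrt n\,E_Q[|R|\one_A]\le\int_0^\infty\min\{Q(A),Ce^{-x^2/C}\}\,dx\le C'\omega(Q(A)).
\]
On $(0,1]$, $\omega(x)$ increases and $\omega(x)/x$ decreases. By \eqref{eq:disagree}, the first term in \eqref{eq:split} is at most $Cn^{-1/2}\{\omega(\gamma)+\omega(1/n)\}$. This proves \eqref{eq:intro}. \hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}

Constants in this section may depend on the chain and on $\alpha$.

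\medskip
\noindent\textbf{Proof of the first claim.}
Since the chain is not i.i.d., there is a set $A$ of unlabeled states such that $h=\one_A-\mu(A)$ satisfies $K^*h\ne0$. Put $v=(I-W)^{-1}K^*h$ and $\sigma^2=\int v\,(I-W)v\,d\mu>0$. For $j\in\{N,n\}$ let
\[
M_j=-N^{-1/2}\sum_{t=1}^j(v-Kv)(\xi_t).
\]
Then $\int h(z)R(z)\,\mu(dz)=-N^{-1/2}M_N$. Also $M_n-M_N$ has $L^2$ norm $O(n^{-1/2})$ under both $P$ and $Q$. None of $R$, $M_N$, $M_n$ depends on the labels.

Split each label $V_t$ into two independent uniform variables $U_t$ and $U_t'$. Let $U'$ be the fractional part of $\sum_{t\le n}U_t'$. Put $\epsilon_0=\min(\alpha,1-\alpha)/2$. For $\epsilon\in[0,\epsilon_0]$, $\rho\in[0,1]$ and $x>0$, define $\psi(y)=\min\{1,(y-x)_+\}$ and
\[
\mathcal E=\{U'\le\rho\psi(M_n)\},\qquad S_t=U_t+\epsilon h(\xi_t)\one_{\mathcal E},\qquad S_*(\xi_t)=U_t .
\]
The event $\mathcal E$ is symmetric in all $n$ states. So (S) holds, $D=1$, and almost surely there are no ties.

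\textbf{Step 1:} We compute the coverage error. Work under $Q$, and let $\hat q$ be the $\lfloor\alpha n\rfloor$-th largest of $S_1,\dots,S_N$, so that $\chi=\one\{S_n>\hat q\}$. Given $U'$ and the unlabeled states, the scores are independent. For $|y-(1-\alpha)|\le\epsilon_0$, the conditional probability of $S_t\le y$ is $y-\epsilon h(\xi_t)\one_{\mathcal E}$. By the fourth moment bound for independent sums and Lemma \ref{lem:basic}(b),
\[
\Big\|\frac1N\sum_{t=1}^N\one\{S_t\le y\}-y\Big\|_{L^4(Q)}\le Cn^{-1/2}.
\]
Hence $Q(|\hat q-(1-\alpha)|>t)\le C(nt^2)^{-2}$ for $0<t\le\epsilon_0$. Since $|\hat q|\le2$, this gives $\|\hat q-(1-\alpha)\|_{L^2(Q)}\le Cn^{-1/2}$.

The integral of $\chi$ over $U_n$ differs from $\alpha+\epsilon h(\xi_n)\one_{\mathcal E}$ by at most $|\hat q-(1-\alpha)|$. Using \eqref{eq:exp}, \eqref{eq:Rmom} and the Lipschitz property of $\psi$, we get
\begin{align}
P(\hat p\le\alpha)-\alpha
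&=-\epsilon\rho\,E_Q[\psi(M_N)h(\xi_n)R]+O(1/n)\nonumber\\
&=\epsilon\rho N^{-1/2}E[\psi(M_N)M_N]+O(1/n)\nonumber\\
&=\epsilon\rho N^{-1/2}E[\psi(M_n)M_n]+O(1/n)
\ \ge\ \frac{\epsilon x\,P(\mathcal E)}{\sqrt n}-\frac Cn,\label{eq:lower}
\end{align}
uniformly in $\epsilon$, $\rho$ and $x$.

\textbf{Step 2:} We choose the parameters. For martingale differences $D_t$ with $\sum_tED_t^2=1$, \citet{heyde70} bound the Kolmogorov distance between $\sum_tD_t$ and a standard normal variable by
\[
C\Big\{\sum_tED_t^4+E\Big(\sum_tE[D_t^2\mid\text{past}]-1\Big)^2\Big\}^{1/5}.
\]
Take $D_t=\{Kv(\xi_t)-v(\xi_{t+1})\}/(\sigma\sqrt N)$ for $1\le t\le N$. Since $v\in L^4$, Lemma \ref{lem:basic}(b) shows that this bound is $O(n^{-1/5})$. Moreover $\|M_n-\sigma\sum_tD_t\|_2=O(n^{-1/2})$. Let $\gamma'\in[1/n,1]$ and $x=(\sigma/5)\sqrt{\log(e/\gamma')}$. The standard normal tail at $y\ge0$ is at least $ce^{-y^2}$, so for large $n$
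\begin{equation}\label{eq:tail}
E\psi(M_n)\ge P(M_n\ge x+1)\ge ce^{-(x+2)^2/\sigma^2}-Cn^{-1/5}\ge c'(\gamma')^{1/10}.
\end{equation}

First take $\gamma'=1$, $\rho=1$ and $\epsilon=\epsilon_0\delta$. All scores are then within $\delta$ of the oracle, and \eqref{eq:lower} is at least $c\delta/\sqrt n-C/n$.

Next, if $\gamma\ge1/n$, take $\gamma'=\gamma$, $\rho=\min\{1,\gamma/E\psi(M_n)\}$ and $\epsilon=\epsilon_0$. By \eqref{eq:tail}, $c\gamma\le P(\mathcal E)\le\gamma$. Outside $\mathcal E$ all scores equal the oracle, and \eqref{eq:lower} is at least $c\,\omega(\gamma)/\sqrt n-C/n$. If $\gamma<1/n$, then $\omega(\gamma)/\sqrt n$ is absorbed in $C/n$. The better of the two choices proves the claim.

\medskip
\noindent\textbf{Proof of the second claim.}
By \eqref{eq:exp}, it suffices to find the limit of $\sup_SE_Q[\chi\,G_n(\xi_n)]$, where $G_n(z)=-\sqrt NR(z)$. Since $W\eta_i=\lambda_i^2\eta_i$,
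\[
G_n=\sum_i\frac{\lambda_i}{\sqrt{1-\lambda_i^2}}\,\theta_{i,n}e_i,\qquad
\theta_{i,n}=-\frac1{\sqrt{N(1-\lambda_i^2)}}\sum_{t=1}^N(\eta_i-K\eta_i)(\xi_t).
\]
The stationary ergodic martingale differences $\eta_i(\xi_{t+1})-K\eta_i(\xi_t)$ have covariances $(1-\lambda_i^2)\one\{i=j\}$. By the martingale central limit theorem, $(\theta_{i,n})_{i\le L}$ converges in law to $(\theta_i)_{i\le L}$ for each $L$. By Lemma \ref{lem:basic}, the $\theta_{i,n}$ are bounded in $L^2$, and the terms with $i>L$ have total $L^2(Q)$ norm at most $C(\sum_{i>L}\lambda_i^2)^{1/2}$.

Fix $\epsilon>0$ and choose $L$ large. For $i\le L$, approximate $\lambda_i(1-\lambda_i^2)^{-1/2}e_i$ in $L^2$ by a bounded function $h_i$. Let $\theta'_{i,n}$ be $\theta_{i,n}$ with the term $t=n$ added to the sum, and let $\tau$ denote truncation at a large level. These choices can be made so that
\[
\bar G_n=\sum_{i\le L}\tau(\theta'_{i,n})h_i,\qquad \bar G=\sum_{i\le L}\tau(\theta_i)h_i
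\]
satisfy $\limsup_nE_Q|G_n(\xi_n)-\bar G_n(\xi_n)|\le\epsilon$ and $E\|G-\bar G\|_{L^1(\mu)}\le\epsilon$.

The function $\bar G_n$ is bounded, and its coefficients are symmetric in all $n$ states. By \eqref{eq:dens} and \eqref{eq:Rmom}, the measures $P$, $Q$ and $\tilde P$ differ on $\mathcal F$ by $O(n^{-1/2})$ in total variation. Passing from $Q$ to $\tilde P$, averaging over cyclic shifts, and passing to $P$ gives
\[
E_Q[\chi\,\bar G_n(\xi_n)]=E\Big[\frac1n\sum_{t=1}^n\chi_t\,\bar G_n(\xi_t)\Big]+o(1),
\]
uniformly in $S$. The sum is at most the sum of the $\lfloor\alpha n\rfloor$ largest values of $\bar G_n(\xi_t)$. Equality holds for the score $S_t=\bar G_n(\xi_t)$, which satisfies (S).

For a fixed bounded function $h$, the sum of the $\lfloor\alpha n\rfloor$ largest values of $h(\xi_t)$, divided by $n$, tends almost surely to $\Psi_\alpha(h)$ by the ergodic theorem. Both quantities are $1$-Lipschitz in the supremum norm. The convergence is therefore uniform over the compact finite-dimensional set in which $\bar G_n$ takes its values. It follows that
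\[
\sup_SE_Q[\chi\,\bar G_n(\xi_n)]\to E\Psi_\alpha(\bar G).
\]
Since $\Psi_\alpha$ is $1$-Lipschitz on $L^1(\mu)$, letting $\epsilon\to0$ identifies the limit.

Finally, $G$ is almost surely a nonzero element of $L^2_0$, so $\Psi_\alpha(G)>0$. Any $\psi$ in the definition of $\Psi_\alpha$ has variance at most $\alpha(1-\alpha)$. Thus $\Psi_\alpha(G)\le\sqrt{\alpha(1-\alpha)}\,\|G\|_{L^2(\mu)}$, and Jensen's inequality gives the upper bound. \hfill$\square$

\section{Proof of Lemma \ref{lem:prim}}

\textbf{Proof of the first claim.} We have $\|k(z,\cdot)\|_2^2\le\|k\|_\infty$ and $\mu(d\le t)\le2t$, which bounds $\Lambda$. Parts (2) and (3) of (M) are immediate. The operator $K$ is compact. If $\lambda=1$, there are therefore nonconstant functions with $e(\xi_0)=\eta(\xi_1)$ almost surely. This is impossible when $k>0$ almost everywhere.

\medskip
\noindent\textbf{Proof of the second claim.} The pair $(\xi_0,\xi_1)$ is a nondegenerate Gaussian vector. In canonical coordinates, $k$ is a finite product of densities $k^{(\rho)}$ of standard normal pairs with correlations $\rho\in[0,1)$, taken relative to their marginals. By Mehler's formula, $\lambda$ is the largest of these correlations. Completing the square gives
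\[
\|k^{(\rho)}(x,\cdot)\|_s=c_{\rho,s}\exp\left\{\frac{(s-1)\rho^2}{1+(s-1)\rho^2}\cdot\frac{x^2}2\right\}.
\]
This is integrable against the standard normal law for every $s$. Its $s$-th power is integrable when $(s-1)\rho<1$. Since $k^{(\rho)}$ is symmetric, (M) follows.

Now take a centered ARMA process in causal form, with autoregressive coefficients $\phi_i$, moving average polynomial $\vartheta$ and unit innovation variance. Let $L$ exceed both orders. For small $\epsilon>0$, the Fej\'er--Riesz theorem gives $w\in\mathbb R^L$ with
\[
\Big|\sum_{i=1}^Lw_iz^{i-1}\Big|^2=|\vartheta(z)|^2-L\epsilon\qquad(|z|=1).
\]
Let $\nu_t$ be i.i.d.\ centered normal vectors with covariance $ww'+\epsilon I_L$. Consider the stationary solution of
\[
\xi_{t,i}=\phi_i\xi_{t-1,1}+\xi_{t-1,i+1}+\nu_{t,i}\quad(1\le i\le L),\qquad \xi_{t,L+1}=0 .
\]
Its first coordinate satisfies $\xi_{t,1}-\sum_i\phi_i\xi_{t-i,1}=\sum_i\nu_{t-i+1,i}$. The right side has spectral density $|\vartheta|^2/(2\pi)$. So the first coordinate has the law of the given process.

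\medskip
\noindent\textbf{Proof of the third claim.} The chain of blocks has density $k(x_b,y_1)$ with respect to its marginal law. Appended i.i.d.\ variables do not enter the density. Neither operation changes the quantities in (M). For independent chains the densities multiply. Their norms therefore multiply, and $\lambda$ is the larger of the two maximal correlations.

\medskip
\noindent\textbf{Proof of the fourth claim.} By the formula above, the measure $\|k(z,\cdot)\|_2\,\mu(dz)$, restricted to the Gaussian coordinates, is a finite multiple of a nondegenerate Gaussian law. Polar coordinates on the range of the linear function show that $S_*$ has a continuous positive density on $(0,\infty)$, both under this measure and under $\mu$. The ratio of the two densities is bounded near $F^{-1}(1-\alpha)$, which controls small $t$ in the definition of $\Lambda$. The finite total mass controls the remaining $t$. \hfill$\square$

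\end{document}
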